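\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\hgt}{ht}

\title{A sharp threshold for the perimeter and the width of convex small polygons with nearly periodic diameter graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polygon is called small when its diameter is one. For $n=2^s$, Bingane constructed convex small $n$-gons whose perimeters and widths are within $O(1/n^6)$ and $O(1/n^4)$ of the classical upper bounds. Their diameter graphs are periodic except at one place. We determine asymptotically how much can be gained if all angles are free and the periodic pattern may be broken in a window of $\ell$ consecutive positions. Let $\lambda=(384/\pi^2)^{1/4}\sqrt n$ and fix $\varepsilon>0$. For $\ell\le(1-\varepsilon)\lambda$, neither exponent can be improved, and we find the best constants. For $\ell\ge(1+\varepsilon)\lambda$ and large $n$, both upper bounds can be approached within $\exp(-n^{1/56})$. This is the case $q=2$ of a result for an explicit class of patterns of period $q$, where $q$ is any fixed power of $2$: the exponents are $2q+2$ and $q+2$, and the threshold has order $n^{2/(q+2)}$.
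\end{abstract}

\section{Introduction}
We call a polygon {\em small} if the largest distance between two of its vertices is one. The pairs of vertices at distance one are its {\em diameters}, and they are the edges of its {\em diameter graph}. Its {\em width} is the least distance between two parallel lines enclosing it. Let $L(\geo{P}_n)$ and $W(\geo{P}_n)$ be the perimeter and the width of a convex small $n$-gon $\geo{P}_n$. By the work of Reinhardt~\cite{reinhardt}, Datta~\cite{datta}, and Bezdek and Fodor~\cite{bezdek},
\begin{itemize}
\item $L(\geo{P}_n)\le \ub{L}_n:=2n\sin\frac{\pi}{2n}$ and $W(\geo{P}_n)\le\ub{W}_n:=\cos\frac{\pi}{2n}$;
\item both bounds are attained when $n$ has an odd factor greater than one;
\item neither bound is attained when $n=2^s$.
\end{itemize}
From now on $n=2^s$. We call $\ub{L}_n-L(\geo{P}_n)$ and $\ub{W}_n-W(\geo{P}_n)$ the {\em deficits} of $\geo{P}_n$.

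Bingane~\cite{bingane1} constructed polygons $\geo{B}_n$ whose deficits are asymptotic to $\pi^7/(32n^6)$ and $\pi^4/(8n^4)$. Their diameter graph, proposed by Mossinghoff~\cite{mossinghoff}, consists of a cycle of length $n/2+1$ and $n/2-1$ pendant edges. The same paper contains a second family $\geo{Q}_n$, with a single pendant edge and deficits of orders $1/n^4$ and $1/n^3$. Bingane later reached the orders $1/n^8$ and $1/n^5$ with a third family $\geo{D}_n$~\cite{bingane2}. In all three families, the diameter graph repeats a short pattern except at one place.

Xue, Lian, Wang, and Zhang~\cite{xue} used a nonperiodic pattern of Thue--Morse type to get deficits at most $\exp(-c\log^2n)$ for some $c>0$. This is the best asymptotic bound that we know of in the literature. Mulansky and Potschka~\cite{mulansky} computed polygons of very large perimeter for $n\le128$, and Guo and Luo~\cite{guo} gave computer-assisted proofs of optimality for $n=16,32,64$.

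We ask how far polygons such as $\geo{B}_n$ can be improved by changing the diameter graph only near its irregular place, all angles being free. The question is conveniently stated in terms of the codes of~\cite{mulansky}. Orient the sides of a convex $n$-gon counterclockwise, and list the $n$ side vectors and their $n$ negatives by increasing argument as $t_j$, $j\in\mathbb Z$, with $t_{j+n}=-t_j$. Ties may be broken in any way compatible with this relation. Put $c_j=1$ if $t_j$ was listed as a side vector, and $c_j=-1$ otherwise. Any sequence of signs with $c_{j+n}=-c_j$ is called a {\em code}. For $q\in\{1,2,4,8,\ldots\}$ and $\ell\ge q$, a code, or a polygon having this code, is of {\em type $(q,\ell)$} if
\[
c_j=-c_{j-q}\quad\text{for all $j$ outside a window of $\ell$ consecutive residues modulo $n$.}
\]
Some window is needed when $n\ge2q$, because $n/q$ is even.

Suppose that the polygon has $n$ diameters, and list them by direction. Then $c_j=-c_{j-q}$ says that a block of $q$ consecutive diameters contains an odd number of edges of the cycle (see Section~\ref{sec:codes}). For $q=1$, there is no pendant edge outside the window. For $q=2$, pendant edges and cycle edges alternate outside the window. The polygons $\geo{Q}_n$, $\geo{B}_n$, and $\geo{D}_n$ are of types $(1,1)$, $(2,2)$, and $(4,4)$ respectively.

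Let $L_n(q,\ell)$ and $W_n(q,\ell)$ be the suprema of the perimeter and of the width over all convex small $n$-gons of type $(q,\ell)$. No assumption is made on their symmetry or on their number of diameters. Put
\[
\lambda=\lambda_q(n):=\left(\frac{4^{q+1}(q+1)!}{\pi^2}\,n^2\right)^{1/(q+2)}.
\]
Our main results show that $\lambda$ is a sharp threshold for the length of the window.

\begin{theorem}\label{thm:below}
Fix $q\in\{1,2,4,\ldots\}$. There is a constant $\ell_0=\ell_0(q)$ such that, as $n=2^s\to\infty$,
\[
\begin{aligned}
\ub{L}_n-L_n(q,\ell)&=\frac{\pi^{2q+1}}{4n^{2q+2}}\left((1-\tau)^2+o(1)\right),\\
\ub{W}_n-W_n(q,\ell)&=\frac{\pi^{q+1}}{4n^{q+2}}\left(1-\tau+o(1)\right),
\end{aligned}
\qquad\text{where }\tau=\left(\frac{\ell}{\lambda}\right)^{q+2},
\]
uniformly for $\ell_0\le\ell\le\lambda$.
\end{theorem}

\begin{theorem}\label{thm:above}
Fix $q\in\{1,2,4,\ldots\}$. For every sufficiently large $n=2^s$, there is a convex small $n$-gon of type $(q,\ell)$, with $\ell\le(1+2/\log\lambda)\lambda$, whose two deficits are at most $\exp\left(-n^{1/(14q+28)}\right)$.
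\end{theorem}

Table~\ref{table:q} lists the first cases. To improve either exponent of $\geo{B}_n$ while keeping its pattern outside a window, one needs a window of $(2.4975\ldots+o(1))\sqrt n$ positions. Such a window already suffices to beat every power of $n$, and the bound of~\cite{xue} as well. The family $\geo{D}_n$ behaves differently: a bounded window improves its exponents $8$ and $5$ to $10$ and $6$. The lower bounds on the deficits in Theorem~\ref{thm:below} concern polygons of type $(q,\ell)$ only, and we do not determine the unrestricted maxima.

\begin{table}[h]
\centering
\caption{Least deficits for $\ell_0\le\ell=o(\lambda)$, to leading order, and thresholds}\label{table:q}
\begin{tabular}{@{}rllll@{}}
\toprule
$q$ & Known family & Perimeter deficit & Width deficit & $\lambda_q(n)$\\
\midrule
1 & $\geo{Q}_n$ & $\pi^3/(4n^4)$ & $\pi^2/(4n^3)$ & $1.480\ldots n^{2/3}$\\
2 & $\geo{B}_n$ & $\pi^5/(4n^6)$ & $\pi^3/(4n^4)$ & $2.497\ldots n^{1/2}$\\
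4 & $\geo{D}_n$ & $\pi^9/(4n^{10})$ & $\pi^5/(4n^6)$ & $4.814\ldots n^{1/3}$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:ngon} expresses the least deficits for a given code through a sum of roots of unity. Theorem~\ref{thm:below} is proved in Section~\ref{sec:below} and Theorem~\ref{thm:above} in Section~\ref{sec:above}. In Section~\ref{sec:opt}, we solve asymptotically the two optimization problems studied numerically in~\cite{bingane1}. Section~\ref{sec:conclusion} contains closing remarks.

\section{Perimeters and widths of polygons with a given code}\label{sec:ngon}
We identify the plane with $\mathbb C$ and write $\theta=\pi/n$ and $\zeta=e^{i\theta}$. The integer $q$ is fixed and $n$ is large. Implied constants may depend on $q$ and on other quantities declared fixed. All estimates are uniform in $\ell$ and in the code.

\subsection{Codes and difference bodies}\label{sec:codes}
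We recall the standard description used in~\cite{mulansky} and~\cite[Section 3]{guo}. The vectors $t_j$ of a convex $n$-gon $\geo{P}$ trace the boundary of its difference body $\geo{Z}=\geo{P}-\geo{P}$. Thus $t_j=z_{j+1}-z_j$ for boundary points $z_j$ with $z_{j+n}=-z_j$. The diameter of $\geo{P}$ is $\max|z_j|$, its perimeter is $\sum_{j=0}^{n-1}|t_j|$, and its width is the least distance from the origin to a line $z_jz_{j+1}$. Since the side vectors sum to zero,
\begin{equation}\label{eq:close}
\sum_{j=0}^{n-1}c_j(z_{j+1}-z_j)=0.
\end{equation}
Conversely, suppose that a code $c$ and the vertices of a strictly convex $2n$-gon $\geo{Z}=-\geo{Z}$ satisfy~\eqref{eq:close}. Then the vectors $c_jt_j$, $0\le j<n$, sorted by argument, are the sides of a convex $n$-gon with code $c$ and difference body $\geo{Z}$.

If all $|z_j|=1$, then $z_0,\ldots,z_{n-1}$ are the diameters of $\geo{P}$, viewed as vectors. In passing from $z_j$ to $z_{j+1}$, the head of the diameter moves to the next vertex if $c_j=1$, and its tail does so if $c_j=-1$. Hence $z_j$ is a pendant edge exactly when $c_{j-1}=c_j$. This gives the interpretation of the type stated in the introduction.

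The {\em gap} of a code measures the failure of~\eqref{eq:close} for the regular $2n$-gon:
\[
E=E(c):=|\zeta-1|\,\Bigl|\sum_{j=0}^{n-1}c_j\zeta^j\Bigr|.
\]
It is positive, since $\zeta$ has degree $n$ over $\mathbb Q$, and it is unchanged by a shift of the indices. If $c$ is of type $(q,\ell)$, then after such a shift
\begin{equation}\label{eq:normal}
c_j=b_j\quad(\ell-q\le j<n),\qquad\text{where } b_j=\pm1 \text{ and } b_{j+q}=-b_j\text{ for all }j\in\mathbb Z.
\end{equation}
Sums of $b_j\zeta^j$ over intervals are bounded, because $1+\zeta^q\to2$. Therefore the sum of $c_j\zeta^j$ over any interval of at most $n$ indices is $O(\ell)$.

\subsection{Least deficits for a given code}
Guo and Luo~\cite[Sections 4 and 5]{guo} bounded the gap in terms of the perimeter deficit, and we use their decomposition~\eqref{eq:cauchy} below. For nearly periodic codes, we obtain the exact constants for both the perimeter and the width.

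\begin{proposition}\label{prop:gap}
Let $c$ be a code of type $(q,\ell)$ with $\ell\le n^{3/4}$, and let $E'=\min\{E,2\theta\}$.
\begin{enumerate}
\item Every convex small $n$-gon $\geo{P}$ with code $c$ satisfies
\[
\ub{L}_n-L(\geo{P})\ge(1-o(1))\frac{\pi E'^2}{4n^2},\qquad \ub{W}_n-W(\geo{P})\ge(1-o(1))\frac{\pi E'}{4n^2}.
\]
\item If $E\le2\theta$, each of these bounds is attained, up to a factor $1+o(1)$, by a convex small $n$-gon with code $c$ and $n$ diameters. The polygon attaining the first bound has width deficit $O(E/n^2)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, sums run from $0$ to $n-1$. For $\delta\in\mathbb R^n$, put
\[
\varphi_j=\sum_{k<j}(\theta+\delta_k),\qquad F(\delta)=\sum_jc_j\left(e^{i\varphi_{j+1}}-e^{i\varphi_j}\right),\qquad w_k=ic_ke^{i(k+1/2)\theta}.
\]
Then $|F(0)|=E$, $\sum w_k=O(\ell)$, and $\sum w_k^2=0$. We have
\[
\frac{\partial F}{\partial\delta_k}=ic_ke^{i\varphi_{k+1}}+i\sum_{j>k}c_je^{i\varphi_j}\left(e^{i(\theta+\delta_j)}-1\right).
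\]
The $j$th term of the last sum is $c_j\zeta^j(\zeta-1)+O(|\delta_j|+\theta\|\delta\|_1)$. Hence $\partial F/\partial\delta_k=w_k+O(\ell\theta+\|\delta\|_1)$, and
\begin{equation}\label{eq:linear}
F(\delta)-F(\delta')=\sum w_k(\delta_k-\delta'_k)+o(\|\delta-\delta'\|_1)\qquad\text{if }\|\delta\|_1,\|\delta'\|_1=o(1).
\end{equation}

For the first assertion, rotate $\geo{P}$ so that $z_j=(1-\rho_j)e^{i\varphi_j}$, with $\rho_j\ge0$ and $\sum\delta_j=0$. By~\eqref{eq:close},
\begin{equation}\label{eq:gapbound}
E\le|F(\delta)-F(0)|+2\sum\rho_j.
\end{equation}

{\em Bound for the perimeter.} We may assume that $\Delta:=\ub{L}_n-L(\geo{P})\le\theta^4$. Let $\omega_j=\theta+x_j$ be the exterior angle of $\geo{Z}$ at $z_j$, so that $\sum x_j=0$. Let $\eta_j\in(-\pi/2,\pi/2)$ be the angle from the bisector of the outer normals of $t_{j-1}$ and $t_j$ to the vector $z_j$. Summation by parts gives $L(\geo{P})=\sum2(1-\rho_j)\sin(\omega_j/2)\cos\eta_j$. Thus
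\begin{equation}\label{eq:cauchy}
\Delta=\sum\psi(\omega_j)+\sum2\sin\frac{\omega_j}{2}\,\bigl(1-(1-\rho_j)\cos\eta_j\bigr),
\end{equation}
where $\psi(\omega)=2\sin\frac\theta2+(\omega-\theta)\cos\frac\theta2-2\sin\frac\omega2$. We have $\psi(\theta)=\psi'(\theta)=0$ and $\psi''(\omega)=\frac12\sin\frac\omega2$, so all terms in~\eqref{eq:cauchy} are nonnegative. Since $\Delta=o(\theta^3)$, we get $\omega_j=(1+o(1))\theta$, and then $\rho_j,\eta_j=o(1)$, uniformly in $j$. Therefore
\[
\Delta=(1+o(1))\frac\theta8\sum\left(x_j^2+4\eta_j^2+8\rho_j\right).
\]
As $\delta_j=(x_j/2-\eta_j)+(x_{j+1}/2+\eta_{j+1})$, we have $\|\delta\|_2^2\le\sum(x_j^2+4\eta_j^2)\le(8+o(1))\Delta/\theta$. In particular, $\|\delta\|_1\le\sqrt n\|\delta\|_2=o(1)$. The relation $\sum w_k^2=0$ implies $\sum(\re vw_k)^2=n/2$ whenever $|v|=1$, so $|\sum w_k\delta_k|\le\sqrt{n/2}\,\|\delta\|_2$. Now~\eqref{eq:linear} and~\eqref{eq:gapbound} give
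\[
E\le(1+o(1))\sqrt{4n\Delta/\theta}+O(n\Delta)=(1+o(1))\sqrt{4n^2\Delta/\pi}.
\]

{\em Bound for the width.} Write $W=W(\geo{P})=\cos\frac{\theta+\beta}{2}$ with $\beta\ge0$. We may assume that $\ub{W}_n-W\le\theta^3$. Then $\beta=O(\theta^2)$ and $\ub{W}_n-W=(1+o(1))\theta\beta/4$. The line $z_jz_{j+1}$ is at distance at least $W$ from the origin, so
\[
\theta+\delta_j\le\arccos\frac{W}{1-\rho_j}+\arccos\frac{W}{1-\rho_{j+1}}\le\theta+\beta-\frac{\rho_j+\rho_{j+1}}{\theta}.
\]
The second inequality holds because $W|\arccos'x|\ge W/\sqrt{1-W^2}\ge1/\theta$ on $[W,1)$. Hence $\delta_j\le\beta$, $\|\delta\|_1\le2n\beta=o(1)$, and $2\sum\rho_j\le\theta n\beta$. Moreover,
\[
\Bigl|\sum w_k\delta_k\Bigr|\le\beta\Bigl|\sum w_k\Bigr|+\sum(\beta-\delta_k)=(1+o(1))n\beta.
\]
By~\eqref{eq:linear} and~\eqref{eq:gapbound}, $E\le(1+o(1))n\beta$, which is the required bound.

{\em Constructions.} Suppose that $\sum\delta_k=0$, $\max|\delta_k|<\theta$, and $F(\delta)=0$. The points $z_j=e^{i\varphi_j}$ then define a convex small $n$-gon with code $c$ and $n$ diameters. Its perimeter deficit is $\sum\psi(\theta+\delta_k)$ and its width is $\cos\frac12(\theta+\max\delta_k)$.

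For $y\in\mathbb C$, let $u(y)\in\mathbb R^n$ be obtained from the vector $\bigl(\frac2n\re(y\ub{w}_k)\bigr)_k$ by subtracting its mean from every entry. This mean is $O(|y|\ell/n^2)$, so
\[
\sum w_ku_k(y)=y+o(|y|),\qquad\|u(y)\|_2^2=(2+o(1))\frac{|y|^2}{n},\qquad\max|u_k(y)|=O\Bigl(\frac{|y|}{n}\Bigr).
\]
Let $\delta^0$ have sum zero, with $\|\delta^0\|_1=o(1)$ and $F(\delta^0)=o(1)$. By~\eqref{eq:linear}, the map
\begin{equation}\label{eq:fixed}
y\mapsto y-F(\delta^0+u(y))=-F(\delta^0)+o(|y|)
\end{equation}
sends the disk $|y|\le2|F(\delta^0)|$ into itself. Brouwer's theorem gives $y$ with $F(\delta^0+u(y))=0$ and $|y|=(1+o(1))|F(\delta^0)|$.

For $\delta^0=0$, we get $\max|\delta_k|=O(E/n)=o(\theta)$. The perimeter deficit is $(1+o(1))\frac\theta8\cdot\frac{2E^2}{n}$ and the width deficit is $O(E/n^2)$, as claimed.

For the width, choose an integer $k_0$ with $|i\zeta^{k_0}-F(0)/E|\le\theta$. Let $I$ be the set of residues modulo $n$ of the integers $k\in[k_0,k_0+n^{4/5}]$ with $c_k=1$. The type of $c$ ensures that $|I|\to\infty$. Since $w_{k+n}=w_k$, we have $w_k=F(0)/E+o(1)$ on $I$. Take $\delta^0_k=E/n-E/|I|$ for $k\in I$, and $\delta^0_k=E/n$ otherwise. Then $\|\delta^0\|_1\le2E$, and $F(\delta^0)=o(E)$ by~\eqref{eq:linear}. The corrected vector $\delta=\delta^0+u(y)$ satisfies $\max|\delta_k|=o(\theta)$ and $\max\delta_k=(1+o(1))E/n$. The width deficit is $(1+o(1))\theta E/(4n)$.
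\end{proof}

\section{Proof of Theorem~\ref{thm:below}}\label{sec:below}
By Proposition~\ref{prop:gap}, it suffices to show that the least gap of a code of type $(q,\ell)$ is
\begin{equation}\label{eq:goal}
\theta^q(1-\tau+o(1)).
\end{equation}
We will often use that $\theta^2\lambda^{q+2}=4^{q+1}(q+1)!$ is constant. In particular, $\lambda=O(n^{2/3})$.

\subsection{A parity obstruction}
For a code satisfying~\eqref{eq:normal}, define
\[
g(x)=\frac{b_0+b_1x+\cdots+b_{q-1}x^{q-1}}{1+x^q}+\sum_{j=0}^{\ell-1}\frac{c_j-b_j}{2}\,x^j,
\]
and let $\sum_{r\ge0}g_r(x-1)^r$ be its Taylor series at $1$. Since $n/q$ is even and $\zeta^n=-1$, summing a geometric series gives $\sum_{j=0}^{n-1}c_j\zeta^j=2g(\zeta)$. Hence
\begin{equation}\label{eq:Eg}
E=(2+o(1))\,\theta\,|g(\zeta)|.
\end{equation}

\begin{lemma}\label{lem:parity}
The numbers $g_0,\ldots,g_{q-2}$ and $g_{q-1}-\frac12$ are integers.
\end{lemma}
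\begin{proof}
Put $v=x-1$. As $q$ is a power of $2$, the coefficients $\binom qk$ with $0<k<q$ are even. So $1+x^q\equiv2D(v)\pmod{v^q}$, where $D\in\mathbb Z[v]$ and $D(0)=1$. Modulo $2$, the numerator of the fraction is $(x^q-1)/(x-1)\equiv v^{q-1}$. It therefore equals $v^{q-1}+2A(v)$ with $A\in\mathbb Z[v]$. Modulo $v^q$, the fraction is then $\frac12v^{q-1}+A/D$. Both $A/D$ and the polynomial part of $g$ lie in $\mathbb Z[[v]]$.
\end{proof}

Thus $g$ cannot vanish to order $q$ at $1$. Its value at $\zeta$ can be $o(\theta^{q-1})$ only if later terms of the series cancel the first nonzero one. We now measure these terms.

For a real $m\in[0,\ell]$, define real numbers $M_r$ and a complex number $X$ by
\[
e^{-mt}g(e^t)=\sum_{r\ge0}M_r\frac{t^r}{r!},\qquad X=e^{-im\theta}g(\zeta).
\]
If $g_0=\cdots=g_{r-1}=0$, then $M_0=\cdots=M_{r-1}=0$ and $M_r=r!\,g_r$. For fixed $r$, the fraction in $g$ contributes $O(\ell^r)$ to $M_r$. Also, $\sum_{j<\ell}b_j(j-m)^r=O(\ell^r)$ by Abel summation. Hence
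\begin{equation}\label{eq:moment}
M_r=\frac12\sum_{j=0}^{\ell-1}c_j(j-m)^r+O(\ell^r)=O(\ell^{r+1}).
\end{equation}
For fixed $R$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
X=\sum_{r<R}M_r\frac{(i\theta)^r}{r!}+O(\ell^{R+1}\theta^R).
\end{equation}

Let $U_{q+1}$ be the Chebyshev polynomial of the second kind, and put $V_\ell(x)=(\ell/4)^{q+1}U_{q+1}(2x/\ell)$. This polynomial is monic of degree $q+1$. It has no term in $x^q$, and its coefficient of $x^r$ is $O(\ell^{q+1-r})$. We use the classical identities behind the $L^1$ extremal theorem of Korkin and Zolotarev~\cite{kz}:
\begin{equation}\label{eq:kz}
\int_{-\ell/2}^{\ell/2}|V_\ell(x)|\,dx=\frac{\ell^{q+2}}{4^{q+1}},\qquad\int_{-\ell/2}^{\ell/2}x^r\sgn V_\ell(x)\,dx=0\quad(0\le r\le q).
\end{equation}

\subsection{Lower bound on the gap}
Let $\ell\le\lambda$ and $m=\ell/2$. Let $r$ be the least index with $g_r\ne0$. By Lemma~\ref{lem:parity}, $r\le q-1$. Since $\ell^{r+5}\theta^4=O(\lambda^2\theta^2)=o(1)$, formula~\eqref{eq:taylor} with $R=r+4$ yields
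\begin{equation}\label{eq:project}
\re(i^{-r}X)=\theta^r\left(g_r-\frac{\theta^2M_{r+2}}{(r+2)!}+o(1)\right).
\end{equation}
If $r<q-1$, then $|g_r|\ge1$ and $\theta^2M_{r+2}=O(\theta^2\lambda^{q+1})=o(1)$. In this case $|X|\ge\theta^{q-1}$.

If $r=q-1$, then $|g_{q-1}|\ge1/2$ and $M_0=\cdots=M_{q-2}=0$. Combining the formulas~\eqref{eq:moment} with the coefficients of $V_\ell$, we get
\[
M_{q+1}+O(\ell^2|g_{q-1}|)=\frac12\sum_{j=0}^{\ell-1}c_jV_\ell(j-m)+O(\ell^{q+1}).
\]
By~\eqref{eq:kz}, the right side is at most $\frac12\ell^{q+2}/4^{q+1}+O(\ell^{q+1})$ in absolute value. Thus
\[
\frac{\theta^2|M_{q+1}|}{(q+1)!}\le\frac\tau2+o(|g_{q-1}|),
\]
and~\eqref{eq:project} gives $|X|\ge\frac12\theta^{q-1}(1-\tau-o(1))$. In both cases, $E\ge\theta^q(1-\tau-o(1))$ by~\eqref{eq:Eg}.

\subsection{Codes attaining the bound}\label{sec:construct}
Let $k\le\lambda$ be an integer larger than a suitable constant independent of $n$. Put $h=\lfloor k/\log k\rfloor$, $N=\lfloor\sqrt k\rfloor$, and $m=k/2$. With the convention $\sgn0=1$, we start from the code
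\begin{equation}\label{eq:code}
c_j=\begin{cases}
\sgn V_k(j-m)&\text{if }0\le j<k,\\
(-1)^j&\text{if }k\le j<k+h,\\
\text{any prescribed sign}&\text{if }k+h\le j<k+h+N,\\
(-1)^{\lfloor j/q\rfloor}&\text{if }k+h+N\le j<n.
\end{cases}
\end{equation}
It is of type $(q,k+h+N+q)$. The first block makes $M_{q+1}$ extremal, and the second block will be used for corrections. The third block is needed only in Section~\ref{sec:above}.

We write $\Ot(\cdot)$ for a bound that holds up to a constant times a fixed power of $\log k$, uniformly in $n$, and we put $\varepsilon_r=\sqrt k\,(k\theta)^r$. The alternating block contributes $O(k^r)$ to the sum in~\eqref{eq:moment}, and the third block contributes $O(k^{r+1/2})$. By~\eqref{eq:kz},
\begin{equation}\label{eq:start}
M_r=\Ot(k^{r+1/2})\quad(r\le q),\qquad M_{q+1}=\frac{k^{q+2}}{2\cdot4^{q+1}}+\Ot(k^{q+3/2}).
\end{equation}
The corrections use Prouhet's products, which also underlie the construction in~\cite{xue}.

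\begin{lemma}\label{lem:move}
Fix $r\ge0$. Suppose that $\Ot(\sqrt k)$ signs of the second block have been reversed so far, and let $Y=\Ot(k^{r+1/2})$ be an integer. If $k$ is large enough, one can reverse $\Ot(\sqrt k)$ further signs of this block so that:
\begin{enumerate}
\item $g_0,\ldots,g_{r-1}$ are unchanged and $g_r$ increases by $Y$;
\item for each fixed $p$, $M_p$ changes by $\Ot(k^{p+1/2})$;
\item $\re(i^{-r}X)$ changes by $Y\theta^r+\Ot(\varepsilon_{r+2})$, and $\re(i^{-r-1}X)$ changes by $\Ot(\varepsilon_{r+1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $d_1,\ldots,d_r$ be odd positive integers with distinct subset sums and with total at most $h/2$. Take an integer $a\in[k,k+h/2)$, and suppose that the $2^r$ positions $a+\sum_{\nu\in J}d_\nu$, $J\subseteq\{1,\ldots,r\}$, are still untouched. Reversing the signs at these positions adds to $g$ the polynomial
\[
-(-x)^a\prod_{\nu=1}^r(1-x^{d_\nu})=(-1)^{a+r+1}d_1\cdots d_r\,(x-1)^r+O((x-1)^{r+1}).
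\]
As long as $\Ot(\sqrt k)$ positions have been touched, only $\Ot(\sqrt k)$ values of $a$ are excluded, so both parities of $a$ are available. For the first assertion, it is therefore enough to write $Y$ as a sum of $\Ot(\sqrt k)$ numbers $\pm d_1\cdots d_r$.

For $r=0$, use $|Y|$ empty products. For $r\ge1$, let $e_0=r(r-1)/2$ and $e_1=\lfloor\log_3(h/4)\rfloor$. The choice $d_\nu=5^{\nu-1}$ has product $5^{e_0}$. Using it a bounded number of times, we reduce to the case where $3^{e_0}$ divides $Y$. Choosing $r$ distinct numbers among $1,3,\ldots,3^{e_1}$ gives every product $3^e$ with $e_0\le e\le re_1-e_0$. The largest of these has order $h^r$. A ternary expansion now represents $Y$ with $O(|Y|/h^r+\log k)=\Ot(\sqrt k)$ terms.

The total change of $g$ is a sum of $\Ot(\sqrt k)$ monomials $\pm x^j$ with $j=O(k)$. This gives the second assertion. By Taylor's formula, the change of $X$ is $Y(i\theta)^r+i^{r+1}X'+\Ot(\varepsilon_{r+2})$, where $X'=\Ot(\varepsilon_{r+1})$ is real. This gives the third.
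\end{proof}

Apply Lemma~\ref{lem:move} for $r=0,\ldots,q-1$ in turn to obtain
\[
g_0=\cdots=g_{q-2}=0,\qquad g_{q-1}=\tfrac12.
\]
At each step the required $Y$ is an integer by Lemma~\ref{lem:parity}. It has the permitted size because $g_r=M_r/r!$ at that step and~\eqref{eq:start} is preserved. Since $\sqrt k\,(k\theta)^2=O(1)$, formula~\eqref{eq:taylor} with $R=q+2$ and $R=q+3$ now gives
\begin{equation}\label{eq:state}
\re(i^{-q}X)=\Ot(\varepsilon_q),\qquad\re(i^{1-q}X)=\frac{\theta^{q-1}}{2}\left(1-\Bigl(\frac k\lambda\Bigr)^{q+2}\right)+\Ot(\varepsilon_{q+1}).
\end{equation}
Apply Lemma~\ref{lem:move} once more, with $r=q$ and with $Y$ an integer nearest to $-\theta^{-q}\re(i^{-q}X)$. The first quantity in~\eqref{eq:state} becomes $O(\theta^q)+\Ot(\varepsilon_{q+2})$, and the second estimate persists. All these errors are $o(\theta^{q-1})$, because $\varepsilon_{q+2}\le\varepsilon_{q+1}=O(\theta^{q-1}\lambda^{-1/2})$. By~\eqref{eq:Eg},
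\[
E=\theta^q\left(1-(k/\lambda)^{q+2}+o(1)\right).
\]
Given $\ell_0\le\ell\le\lambda$, with $\ell_0$ large enough, take the largest $k$ with $k+h+N+q\le\ell$. Then $\ell-k=O(\lambda/\log\lambda)$, so $(k/\lambda)^{q+2}=\tau+o(1)$. This proves~\eqref{eq:goal} and Theorem~\ref{thm:below}.\qed

\section{Proof of Theorem~\ref{thm:above}}\label{sec:above}
At the threshold, further corrections in the second block make the gap smaller than any fixed power of $1/n$. The third block then reduces it to the size claimed. We begin with two lemmas on the sums that the third block can produce.

\subsection{Subset sums of consecutive roots of unity}
Let $\|x\|$ be the distance from a real number $x$ to the nearest integer, and let $\|G\|_1$ be the sum of the absolute values of the coefficients of a polynomial $G$. We use the following facts on integer polynomials and on the absolute logarithmic Weil height $\hgt$. The first two are standard~\cite[Chapter 1]{bg}, and the third is a weak form of Dobrowolski's theorem~\cite{dobrowolski}.
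\begin{itemize}
\item If $\Phi$ divides $G\ne0$ in $\mathbb Z[x]$, then $\|\Phi\|_1\le2^{\deg G}\|G\|_1$.
\item Let $\alpha$ be algebraic. Then $\hgt(\alpha^j)=j\hgt(\alpha)$ for $j\ge1$. If $A,B\in\mathbb Z[x]$ have degree at most $d$ and $B(\alpha)\ne0$, then $\hgt(A(\alpha)/B(\alpha))\le d\hgt(\alpha)+\log\max\{\|A\|_1,\|B\|_1\}$.
\item If $\alpha\ne0$ has degree at most $d$ and is not a root of unity, then $\hgt(\alpha)\ge\kappa/d^2$ for an absolute constant $\kappa>0$.
\end{itemize}
The first step of the next proof is the pigeonhole argument of Thue and Pisot; see~\cite{pisot}.

\begin{lemma}\label{lem:dioph}
Fix $0<\gamma\le1/2$ and let $H=\lfloor n^\gamma\rfloor$. If $n$ is large and $\xi\in\mathbb C$ satisfies $n^{17/\gamma}\le|\xi|\le\exp(H^{1/4})$, then $\|\re(\xi\zeta^j)\|\ge1/\log^2|\xi|$ for some $0\le j<H$.
\end{lemma}
\begin{proof}
Suppose that $|\re(\xi\zeta^j)-a_j|<1/\log^2|\xi|$ for integers $a_0,\ldots,a_{H-1}$. Fix an integer $K\ge12^{64/\gamma}$ and put $d=\lceil4\log|\xi|/\log K\rceil$. Then $d\to\infty$ and
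\begin{equation}\label{eq:d}
K^d\ge|\xi|^4,\qquad d\le\log|\xi|\le H^{1/4},\qquad12^{4d/\gamma}\le|\xi|^{1/2}.
\end{equation}

{\em A recurrence.} The $K^d$ polynomials of degree less than $d$ with coefficients in $\{0,\ldots,K-1\}$ take values of modulus at most $Kd$ at $\zeta$. The difference of two of them is a nonzero polynomial $G$ with $\|G\|_1\le Kd$ and $|G(\zeta)|=O(d/|\xi|^2)$. After division by a power of $x$, we may assume that $G(0)\ne0$. Let $T$ be the shift operator on sequences. Wherever $(G(T)a)_j$ is defined, it is an integer of size $O(d/|\xi|+d/\log^2|\xi|)=o(1)$, so it is zero.

Use this recurrence to extend $a$ to an infinite rational sequence, and let $\Phi$ be the minimal polynomial of that sequence, scaled to be primitive in $\mathbb Z[x]$. It is also minimal over $\mathbb C$, and it divides $G$ in $\mathbb Z[x]$. Every divisor of $G$ in $\mathbb Z[x]$ has norm $\|\cdot\|_1$ at most $2^dKd\le3^d$.

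{\em The roots of $\Phi$ are roots of unity.} Let $\Phi(\alpha)=0$, so that $\alpha\ne0$. Put $\Phi_1=\Phi/(x-\alpha)$ and $y=\Phi_1(T)a$. Then $y_j=\alpha^jy_0$, and $y_0\ne0$ by minimality. For $j\le H-d$, the number $y_j$ is the value at $\alpha$ of an integer polynomial of degree less than $d$ and of norm at most $2|\xi|d3^d=e^{O(d)}$. Taking heights in $\alpha^{H-d}=y_{H-d}/y_0$ gives $(H-2d)\hgt(\alpha)=O(d)$. By~\eqref{eq:d}, $\hgt(\alpha)=O(d^{-3})$, so $\alpha$ is a root of unity.

{\em Removing the roots other than $1$.} Write $\Phi=(x-1)^eC$ with $C\in\mathbb Z[x]$ and $C(1)\ne0$. A root $\alpha$ of $C$ has degree at most $d$, hence order at most $2d^2$. Thus $|1-\alpha|\ge2/d^2\ge2\theta$ and $|\zeta-\alpha|\ge|1-\alpha|/2$. It follows that $|C(\zeta)|\ge2^{-d}|C(1)|\ge2^{-d}$. Put $\xi'=\xi C(\zeta)$ and $p=C(T)a$. Since $(T-1)^ep=0$, the sequence $p_j$ is a polynomial in $j$ of some degree $r<d$, where we take $r=0$ if $p=0$. For $0\le j\le H-d$, its values are integers and
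\begin{equation}\label{eq:p}
|p_j-\re(\xi'\zeta^j)|\le3^d.
\end{equation}

{\em Finite differences.} Let $v=\lfloor\sqrt H\rfloor\ge n^{\gamma/3}$ and $\mu=|\zeta^v-1|\ge1/n$. Note that $(r+1)v+1\le H-d$. Every $z\in\mathbb C$ satisfies $|z|\le(|\re z|+|\re(\zeta z)|)/\sin\theta$. Using $(T^v-1)^{r+1}p=0$ at $j=0$ and $j=1$, together with~\eqref{eq:p}, we get
\[
|\xi'|\mu^{r+1}\le n6^d.
\]
If $r\ge1$, then $(T^v-1)^rp$ is a constant equal to $v^r$ times a nonzero integer. So $v^r\le|\xi'|\mu^r+6^d\le n^212^d$, and the resulting bound on $v^r$ also holds if $r=0$. Hence $n^r\le(n^212^d)^{3/\gamma}$, and by~\eqref{eq:d},
\[
|\xi|\le2^d|\xi'|\le12^dn^{r+2}\le(n^212^d)^{4/\gamma}\le n^{8/\gamma}|\xi|^{1/2}.
\]
This contradicts $|\xi|\ge n^{17/\gamma}$.
\end{proof}

\begin{lemma}\label{lem:cover}
Fix $0<\gamma\le1/2$. Let $n$ be large, let $n^{2\gamma}\le N\le n$, and let $\mathcal S$ be the set of subset sums of $1,\zeta,\ldots,\zeta^{N-1}$. There is $S_0\in\mathcal S$ such that every $z$ with $|z-S_0|\le n^{-68/\gamma}$ is within $\exp(-n^{\gamma/7})$ of $\mathcal S$.
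\end{lemma}
\begin{proof}
Let $S$ be the sum over a uniformly random subset. Put $H=\lfloor n^\gamma\rfloor$, $R_0=n^{17/\gamma}$, $R_1=\exp(H^{1/6})$, and $\sigma=R_1^{-1/2}$. For $R_0\le|\xi|\le R_1$, apply Lemma~\ref{lem:dioph} to each of $\xi,\xi\zeta^H,\ldots,\xi\zeta^{(H-1)H}$. Since $N\ge H^2$ and $|\cos\pi x|\le e^{-\|x\|^2}$, we obtain
\[
\left|\mathbb E\,e^{2\pi i\re(\xi S)}\right|=\prod_{j<N}\left|\cos(\pi\re(\xi\zeta^j))\right|\le\exp\left(-H/\log^4|\xi|\right)\le|\xi|^{-3}.
\]
Consider the probability density
\[
f(z)=\sigma^{-2}\,\mathbb E\,e^{-\pi|z-S|^2/\sigma^2}=\int_{\mathbb C}e^{-\pi\sigma^2|\xi|^2}\,\mathbb E\,e^{2\pi i\re(\xi(z-S))}\,d\xi,
\]
where $d\xi$ denotes area. The range $|\xi|>R_0$ contributes at most $2\pi/R_0+R_1e^{-\pi R_1}=O(1/R_0)$. The range $|\xi|\le R_0$ contributes a function of $z$ with Lipschitz constant $O(R_0^3)$.

At least half of the mass of $f$ lies in the disk $|z|\le n+1$, so $f(z^*)\ge n^{-3}$ for some $z^*$. For $|z-z^*|\le2R_0^{-4}$, it follows that $f(z)\ge n^{-3}-O(1/R_0)\ge n^{-4}$. Every such $z$ is within $\sqrt\sigma$ of $\mathcal S$, for otherwise $f(z)\le\sigma^{-2}e^{-\pi/\sigma}<n^{-4}$. Finally, $\sqrt\sigma\le\exp(-n^{\gamma/7})\le R_0^{-4}$, so any $S_0\in\mathcal S$ within $\sqrt\sigma$ of $z^*$ has the stated property.
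\end{proof}

\subsection{The construction}
Take $k=\lfloor\lambda\rfloor$ in Section~\ref{sec:construct}, and let $\gamma=1/(2q+4)$. The constant factor in $\lambda$ exceeds $1$, so $N\ge n^{2\gamma}$ for large $n$. Choose a subset whose sum is the point $S_0$ of Lemma~\ref{lem:cover}. In the third block of~\eqref{eq:code}, set $c_{k+h+j}=1$ if $\zeta^j$ belongs to this subset, and $c_{k+h+j}=-1$ otherwise.

Carry out the corrections leading to~\eqref{eq:state}. Now $1-(k/\lambda)^{q+2}=O(1/k)$ and $\theta^{q-1}/k=O(\varepsilon_{q+1})$. Therefore the estimates
\begin{equation}\label{eq:induction}
\re(i^{-r}X)=\Ot(\varepsilon_r),\qquad\re(i^{-r-1}X)=\Ot(\varepsilon_{r+1})
\end{equation}
hold for $r=q$.

Suppose that they hold for some fixed $r\ge q$. Apply Lemma~\ref{lem:move} with $Y$ an integer nearest to $-\theta^{-r}\re(i^{-r}X)$. The second estimate persists, and the first quantity becomes $O(\theta^r)+\Ot(\varepsilon_{r+2})$. We have $\theta^r=O(\varepsilon_{r+2})$, because $k^{r+2}\theta^2\ge k^{q+2}\theta^2$ is bounded away from zero. Hence~\eqref{eq:induction} holds for $r+1$. Since $k\theta=O(n^{-1/3})$, a number of steps depending only on $q$ gives
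\[
|g(\zeta)|=|X|\le n^{-68/\gamma}.
\]

The third block has not been touched so far. Replacing its subset by one with sum $S$ adds $\zeta^{k+h}(S-S_0)$ to $g(\zeta)$. By Lemma~\ref{lem:cover}, applied to $z=S_0-\zeta^{-k-h}g(\zeta)$, we can choose $S$ so that the new value satisfies $|g(\zeta)|\le\exp(-n^{\gamma/7})$. The final code is of type $(q,\ell)$ with
\[
\ell=k+h+N+q\le(1+2/\log\lambda)\lambda,
\]
and its gap is at most $\exp(-n^{1/(14q+28)})$ by~\eqref{eq:Eg}. Proposition~\ref{prop:gap} provides a convex small $n$-gon with this code whose two deficits are $O(E/n^2)$. Theorem~\ref{thm:above} follows.\qed

\section{Optimal polygons for the graphs of $\geo{B}_n$ and $\geo{Q}_n$}\label{sec:opt}
Bingane~\cite[Section 5]{bingane1} maximized the perimeter numerically over the convex small $n$-gons that have the diameter graph of $\geo{B}_n$, are symmetric about the same pendant edge, and have pendant edges bisecting the angles of the cycle. Let $\geo{B}_n^*$ be an optimal polygon, and define $\geo{Q}_n^*$ from $\geo{Q}_n$ in the same way. His computations suggested that the fraction of the deficit of $\geo{B}_n$ recovered by $\geo{B}_n^*$ tends to a constant $b^*\in(0,1)$. We confirm this and identify $b^*$.

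\begin{theorem}\label{thm:star}
As $n=2^s\to\infty$,
\[
\ub{L}_n-L(\geo{B}_n^*)\sim\frac{\pi^5}{4n^6},\qquad\ub{L}_n-L(\geo{Q}_n^*)\sim\frac{\pi^3}{4n^4},\qquad\frac{L(\geo{B}_n^*)-L(\geo{B}_n)}{\ub{L}_n-L(\geo{B}_n)}\to1-\frac8{\pi^2}.
\]
The least width deficit of a convex small $n$-gon with the code of $\geo{B}_n$ is asymptotic to $\pi^3/(4n^4)$, that is, to $2/\pi$ times the width deficit of $\geo{B}_n$.
\end{theorem}
\begin{proof}
We use the identity $(1+\zeta^q)\sum_{j=0}^{n-1}c_j\zeta^j=\sum_{j=0}^{n-1}(c_j+c_{j-q})\zeta^j$. For $\geo{Q}_n$ and $q=1$, the right side has one nonzero term, so $E=2\tan(\theta/2)\sim\theta$. For $\geo{B}_n$ and $q=2$, it equals $\pm2\zeta^a(1-\zeta)$ for some $a$, so $E=4\sin^2(\theta/2)/\cos\theta\sim\theta^2$. Proposition~\ref{prop:gap} gives all the claims, provided that the polygon constructed there for the perimeter can be taken symmetric, with bisecting pendant edges.

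Number the diameters so that $z_0$ is the axis of symmetry. Then $c_{n-1-j}=-c_j$ and $w_{n-1-j}=-\ub{w}_j$. For imaginary $y$, we get $u_{n-1-j}(y)=u_j(y)$, and $F(u(y))$ is imaginary. The map~\eqref{eq:fixed} with $\delta^0=0$ thus has a fixed point on the imaginary axis, and the corresponding polygon is symmetric.

In both codes, no two pendant edges are consecutive. If $z_j$ is pendant, it does not occur in~\eqref{eq:close}, since $c_{j-1}=c_j$. Moving every such $z_j$ to the midpoint of the arc $z_{j-1}z_{j+1}$ preserves~\eqref{eq:close} and the symmetry. By concavity of the sine, it does not decrease the perimeter.
\end{proof}

We have $1-8/\pi^2=0.1894\ldots$, while the fraction reported in~\cite{bingane1} for $n=128$ is $0.1899$. Table~\ref{table:check} compares Theorem~\ref{thm:star} with the deficits obtained from the perimeters listed there.

\begin{table}[h]
\centering
\caption{Perimeter deficits of $\geo{B}_n^*$ and $\geo{Q}_n^*$}\label{table:check}
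\begin{tabular}{@{}rllll@{}}
\toprule
$n$ & $\ub{L}_n-L(\geo{B}_n^*)$ & $\pi^5/(4n^6)$ & $\ub{L}_n-L(\geo{Q}_n^*)$ & $\pi^3/(4n^4)$\\
\midrule
8 & $2.98\times10^{-4}$ & $2.92\times10^{-4}$ & $1.85\times10^{-3}$ & $1.89\times10^{-3}$\\
16 & $4.53\times10^{-6}$ & $4.56\times10^{-6}$ & $1.18\times10^{-4}$ & $1.18\times10^{-4}$\\
32 & $7.12\times10^{-8}$ & $7.13\times10^{-8}$ & $7.38\times10^{-6}$ & $7.39\times10^{-6}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conclusion}
The polygons $\geo{Q}_n$ and $\geo{B}_n$ belong to the first two levels of a hierarchy indexed by the powers of $2$. Fix a level $q$ and $\varepsilon>0$, and let $n=2^s$ be large. Among convex small $n$-gons of type $(q,\ell)$ with $\ell_0\le\ell\le(1-\varepsilon)\lambda$, the least deficits have orders $1/n^{2q+2}$ and $1/n^{q+2}$, with the constants of Theorem~\ref{thm:below}. For $\ell\ge(1+\varepsilon)\lambda$, they are at most $\exp(-n^{1/(14q+28)})$.

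We did not optimize the last exponent, and Theorem~\ref{thm:above} does not improve the numerical records for $n\le128$. The true order of the deficits just above the threshold is left open.

\begin{thebibliography}{99}
\bibitem{reinhardt} K. Reinhardt, ``Extremale Polygone gegebenen Durchmessers,'' {\em Jahresbericht der Deutschen Mathematiker-Vereinigung}, vol.~31, pp.~251--270, 1922.
\bibitem{datta} B. Datta, ``A discrete isoperimetric problem,'' {\em Geometriae Dedicata}, vol.~64, pp.~55--68, 1997.
\bibitem{bezdek} A. Bezdek and F. Fodor, ``On convex polygons of maximal width,'' {\em Archiv der Mathematik}, vol.~74, pp.~75--80, 2000.
\bibitem{bingane1} C. Bingane, ``Tight bounds on the maximal perimeter and the maximal width of convex small polygons,'' arXiv:2010.02490, 2020.
\bibitem{mossinghoff} M. J. Mossinghoff, ``Isodiametric problems for polygons,'' {\em Discrete \& Computational Geometry}, vol.~36, pp.~363--379, 2006.
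\bibitem{bingane2} C. Bingane, ``Maximal perimeter and maximal width of a convex small polygon,'' arXiv:2106.11831v1, 2021.
\bibitem{xue} F. Xue, Y. Lian, J. Wang, and Y. Zhang, ``A note on the maximal perimeter and maximal width of a convex small polygon,'' arXiv:2108.13284, 2021.
\bibitem{mulansky} B. Mulansky and A. Potschka, ``A zonogon approach for computing small polygons of maximum perimeter,'' arXiv:2404.01841, 2024.
\bibitem{guo} J. Guo and Y. Luo, ``Reinhardt's maximum-perimeter polygon problem for $n=16$, $32$, and $64$,'' arXiv:2608.08001, 2026.
\bibitem{kz} A. Korkine and G. Zolotareff, ``Sur un certain minimum,'' {\em Nouvelles Annales de Math\'ematiques} (2), vol.~12, pp.~337--355, 1873.
\bibitem{bg} E. Bombieri and W. Gubler, {\em Heights in Diophantine Geometry}. Cambridge University Press, 2006.
\bibitem{dobrowolski} E. Dobrowolski, ``On a question of Lehmer and the number of irreducible factors of a polynomial,'' {\em Acta Arithmetica}, vol.~34, pp.~391--401, 1979.
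\bibitem{pisot} C. Pisot, ``La r\'epartition modulo 1 et les nombres alg\'ebriques,'' {\em Annali della Scuola Normale Superiore di Pisa} (2), vol.~7, pp.~205--248, 1938.
\end{thebibliography}

\end{document}
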